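# Independence from weighted covariances: the least density of centres and the optimal stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted methods of Independent Component Analysis (ICA) check independence through the covariance matrices of data weighted by Gaussians. Bedychaj, Spurek, Struski and Tabor proved that a random vector has independent components if these matrices are exactly diagonal for all centres in a ball. We relax each of the two requirements optimally. In every dimension $d\ge2$ we construct one discrete set of centres, with at most $(\frac1{4\pi}+o(1))R^2$ points of norm at most $R$, which certifies independence of every random vector. No set with a smaller constant does so. We also show that, under a second moment bound, off-diagonal entries of size $\varepsilon$ on a ball give Wasserstein distance $O\big(\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}\big)$ from independence, and that this order is attained.

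## 1. Introduction

The task of ICA is to find linear coordinates in which a signal splits into independent sources. Independence is hard to verify directly, whereas correlations are cheap to compute. Several methods therefore weight the data in many ways and diagonalize the resulting covariance matrices.

We first recall the work on this approach. Yeredor [13] used Hessians of the cumulant generating function, which are covariances under exponential weights. Todros and Hero [11] used Gaussian weights. Their identifiability results assume that the data is a mixture of independent sources. Bedychaj, Spurek, Struski and Tabor [2] needed no such model. They showed that if the Gaussian-weighted covariance is diagonal for every centre in a ball, then the components are independent. Their theorem underlies the nonlinear method WICA [3], where it is argued informally that approximate diagonality at sufficiently many centres should be enough.

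Another approach uses random locations. By analyticity, a given dependent law is almost surely detected at a random point, as in the tests of Chwialkowski et al. [4] and Jitkrittum et al. [9]. The exceptional set depends on the law, so this does not provide centres valid for all laws.

Sets valid for all laws are well studied in linear problems. Zalik [14] investigated completeness of Gaussian translates on the line. Ascensi [1] found the critical density on a half-line, which is $1/(4\pi)$ in our normalization. In several variables, square-root lattices are uniqueness sets for entire functions of order two; see Grohs and Liehr [7]. Applied to weighted covariances, such lattices use about $R^{2d}$ centres of norm at most $R$. There is a loss even on a single line: the numerator of a covariance is quadratic in the law, so the linear theory asks for twice Ascensi's density.

In this paper we determine how far the theorem of [2] extends.

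- **Number of centres.** The least possible value of $\limsup_{R\to\infty} R^{-2}\#\{\text{centres of norm}\le R\}$ is exactly $1/(4\pi)$, in every dimension $d\geq 2$, and it is attained (Theorems 3.3 and 4.2). Neither a density nor moments are assumed.
- **Accuracy.** If the off-diagonal entries are at most $\varepsilon$ on a ball, the worst-case distance from independence has exact order $\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}$ (Theorem 5.1).

We know of no earlier determination of either quantity. The first rests on two new ingredients. Proposition 3.2 uses positivity of the law to remove the factor two mentioned above. Proposition 4.1 solves a nonlinear interpolation problem, and yields dependent vectors whose weighted covariances are diagonal on whole spheres.

Section 2 introduces weighted data, Section 3 constructs the centres, Section 4 proves their optimality, and Section 5 treats approximate diagonalization.

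## 2. Weighted data

Let $d\ge2$ and let $\mathbf Y$ be a random vector in $\mathbb R^d$ with law $P$. For a bounded positive weight $w$, the vector $\mathbf Y_w$ has law $wP/\int w\,dP$. We write $\mathcal N(m,\Sigma)$ for the normal density, $\gamma=\mathcal N(0,I)$, and $Z$ for a vector with density $\gamma$. Positive constants $c,C$ may change from line to line.

For a positive definite matrix $\Sigma$ with unit diagonal we put
$$\mathbf Y^\Sigma_{[m]}=\mathbf Y_{\mathcal N(\Sigma m,\Sigma)},\qquad \mathbf Y_{[m]}=\mathbf Y^I_{[m]}.$$
The theorem of [2] is stated for weights with covariance $\operatorname{cov}\mathbf Y$, while its proof and its restatement in [3] use covariance $I$. The two conventions agree for whitened vectors. Section 3 covers both, and all our counterexamples are whitened.

The function $M(z)=\int\exp(z\cdot x-\frac12x^T\Sigma^{-1}x)\,dP(x)$ is entire, and
$$\operatorname{cov}\mathbf Y^\Sigma_{[m]}=\nabla^2\log M(m).\tag{1}$$

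We say that $\Lambda\subset\mathbb R^d$ *certifies independence* if every $\mathbf Y$ such that $\operatorname{cov}\mathbf Y_{[m]}$ is diagonal for all $m\in\Lambda$ has independent components. The *density* of $\Lambda$ is
$$D(\Lambda)=\limsup_{R\to\infty}R^{-2}\,\#\{m\in\Lambda:|m|\le R\}.$$

**Observation 2.1.** *Let $\Sigma=I$ or $\Sigma=\operatorname{cov}\mathbf Y$. If $\operatorname{cov}\mathbf Y^\Sigma_{[m]}$ is diagonal for all $m\in\mathbb R^d$, then $\mathbf Y$ has independent components.*

*Proof.* By (1), $M$ is a product of functions of one variable. Hence the law $P_0$ of $\mathbf Y^\Sigma_{[0]}$ is a product measure. Since $P=c\exp(\frac12x^TKx)P_0$ with $K=\Sigma^{-1}$, we are done if $\Sigma=I$.

Let $\Sigma=\operatorname{cov}\mathbf Y$, and let $\mathbf Y'$ be an independent copy of $\mathbf Y$. Exchanging the $j$-th coordinates of two vectors preserves $P_0\otimes P_0$. Therefore
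$$\mathbf E\exp\Big(-\sum_{l\ne j}K_{jl}(Y_j-Y_j')(Y_l-Y_l')\Big)=1.$$
Jensen's inequality gives $0\le\sum_{l\ne j}K_{jl}\Sigma_{jl}=1-K_{jj}$. Thus $\operatorname{tr}(\Sigma+\Sigma^{-1})\le2d$, which forces $\Sigma=I$. ∎

For a finite measure $\mu\ge0$ and a finite real signed measure $\nu$ on $\mathbb R$, define the entire functions
$$f(z)=\int e^{-(z-t)^2/2}d\mu(t),\qquad g(z)=\int e^{-(z-t)^2/2}d\nu(t),\qquad V_{\mu,\nu}=fg'-f'g.$$

**Observation 2.2.** *Let $\Sigma=I$ or $\Sigma=\operatorname{cov}\mathbf Y$. For $q\in\mathbb R^d$ and $j\ne l$ there are $\mu\ne0$ and $\nu$ as above such that*
$$V_{\mu,\nu}(t)=f(t)^2\,\big(\operatorname{cov}\mathbf Y^\Sigma_{[q+te_j]}\big)_{jl}\qquad(t\in\mathbb R).$$

*Proof.* Put $\tilde x=x-\Sigma q$ and $\theta(x)=\exp(\frac12\tilde x_j^2-\frac12\tilde x^T\Sigma^{-1}\tilde x)$. Since $\Sigma_{jj}=1$, the Cauchy–Schwarz inequality gives $\theta\le1$. Let $\mu,\nu$ be the images of $\theta P$ and $x_l\theta P$ under $x\mapsto\tilde x_j$. The measure $\nu$ is finite: if $\Sigma=I$ then $x_l\theta$ is bounded, and otherwise $Y_l$ is integrable.

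The weight corresponding to $q+te_j$ is proportional to $\theta(x)e^{-(t-\tilde x_j)^2/2}$. Hence $g(t)/f(t)=(\partial_l\log M)(q+te_j)$, and we differentiate in $t$. ∎

We use three classical facts; see [10, Lectures 6 and 8] and [8, Chapter 1].

**(F1)** Let a function be holomorphic in a sector of opening $\pi/4$, continuous on its closure, and $O(e^{C|z|^2})$. If it is bounded on the boundary, then it is bounded.

**(F2)** If $V\not\equiv0$ is entire and $O(e^{C|z|^2})$, then $\limsup_{x\to+\infty}x^{-2}\log|V(x)|>-\infty$.

**(F3)** If $|v(\zeta)|\le A(1+|\zeta|)^{-3}$ on $\mathbb C$, then the area integral $\mathcal Cv(z)=\frac1\pi\int\frac{v(\zeta)}{z-\zeta}\,d^2\zeta$ is continuous and bounded by $CA$, and $\bar\partial\,\mathcal Cv=v$ in distributions. A continuous function whose distributional $\bar\partial$ vanishes is holomorphic.

## 3. Construction of the centres

We begin with a local statement in the spirit of Carlson's theorem.

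**Lemma 3.1.** *For $K,\delta,r>0$ there is $\kappa>0$ with the following property. If $U$ is subharmonic near the disc $|\zeta|\le r$ and $U(s+it)\le K|s|-\delta|t|$ on this disc, then $U(0)\le-\kappa$.*

*Proof.* On the right half-disc consider the harmonic function
$$Ks+\tfrac{2\delta}\pi\operatorname{Re}\big(\zeta\log(\zeta/r)\big)=Ks-\tfrac{2\delta}\pi\big(s\log(r/|\zeta|)+t\arg\zeta\big).$$
It is at least $Ks-\delta|t|$ on the boundary, so it dominates $U$. Choose $r_0<r$ with $\frac{2\delta}\pi\log(r/r_0)=2K+\delta$. Since $t\arg\zeta\geq0$, we get $U\le-(K+\delta)|s|$ on the right half of the circle $|\zeta|=r_0$. The same holds on the left half by reflection. Averaging this bound with the hypothesis gives $U\le-\delta r_0/2$ on the circle, and hence at its centre. ∎

The function $V_{\mu,\nu}$ may grow like $e^{(\operatorname{Im}z)^2}$. From this growth alone, Carlson's theorem gives the next result only for $\alpha<\sqrt{2\pi}$.

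**Proposition 3.2.** *Let $\mu\geq 0$ and $0<\alpha<2\sqrt\pi$. If $V=V_{\mu,\nu}$ vanishes at $\alpha\sqrt n$ for all large integers $n$, then $V\equiv0$.*

*Proof.* Suppose $V\not\equiv0$. Then $\mu\ne0$ and $f>0$ on $\mathbb R$. We write $z=x+iy$ and work in the sector $|y|\le x$.

**STEP 1.** We have $f(x)\ge ce^{-x^2}$. Apply Jensen's inequality to the probability measure $e^{-(x-t)^2/2}d\mu(t)/f(x)$. It bounds the mean of $(x-t)^2/2$ by $\log(\mu(\mathbb R)/f(x))\le x^2+C$. Consequently, for $k=0,1$,
$$|f^{(k)}(z)|\le C(1+x)f(x)e^{y^2/2},\qquad|g^{(k)}(z)|\le C(1+x)e^{y^2/2}.\tag{2}$$
On the real line put $h=g/f$ and $\Phi=fh'=V/f$. Since $g$ is bounded there, (2) gives $|\Phi(x)|\le C(1+x)$. By this bound, (F2) and the boundedness of $f$,
$$a:=-\limsup_{x\to+\infty}x^{-2}\log|\Phi(x)|\in[0,\infty).$$
Fix $\varepsilon>0$ and put $a'=\max(a-\varepsilon,0)$. Then $|\Phi(x)|\le C_\varepsilon(1+x)e^{-a'x^2}$ for $x\ge0$.

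**STEP 2.** For $k=0,1$ define the smooth functions
$$G_k(z)=g^{(k)}(z)-h(x)f^{(k)}(z).$$
They satisfy $V=fG_1-f'G_0$ and $\bar\partial G_k=-\frac12h'(x)f^{(k)}(z)$. On the real axis $G_0=0$ and $G_1=\Phi$. By (2),
$$|G_k|\le C(1+x)e^{y^2/2},\qquad|\bar\partial G_k|\le C(1+x)|\Phi(x)|e^{y^2/2}.$$

On the sector $S=\{0\le y\le x\}$ put $\omega(z)=(1+z)^{-5}e^{(a'+i/4)z^2}$, so that
$$|\omega(z)|=|1+z|^{-5}\exp\big(a'(x^2-y^2)-xy/2\big).$$
Then $\omega G_k$ is bounded on both boundary rays. Since $y^2\le xy$ and $a'\ge0$, we also have $|\bar\partial(\omega G_k)|\le C_\varepsilon(1+x)^{-3}$ on $S$. By (F3), we may apply (F1) to $\omega G_k-\mathcal C(\mathbf 1_S\,\bar\partial(\omega G_k))$. It follows that $\omega G_k$ is bounded on $S$. Using (2) and complex conjugation, we obtain for $|y|\le x$
$$|V(z)|\le C_\varepsilon(1+x)^6f(x)\exp\big(-a'x^2+(a+\tfrac12)y^2+\tfrac12x|y|\big).$$

**STEP 3.** Put $b=\pi/\alpha^2$ and $\delta=b-\frac14>0$. The function $Q(z)=V(z)/\sin(bz^2)$ is holomorphic for large $x$. For large $x$ and $|y|\le x/2$ we claim that
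$$|Q(z)|\le C_\varepsilon x^6f(x)\exp\big(-a'x^2+(a+\tfrac12)y^2-2\delta x|y|\big).\tag{3}$$
Outside the sets $\{|bz^2-\pi n|<1,\ x>0\}$ this follows from $|\sin(bz^2)|\ge ce^{2bx|y|}$. These sets have disjoint closures and diameter $O(1/x)$. By (2), the logarithm of the right side of (3) has local Lipschitz constant $O(x)$. The maximum principle therefore extends (3) to them.

Choose $x_n\to\infty$ with $|\Phi(x_n)|\ge e^{-(a+\varepsilon)x_n^2}$, and set
$$U_n(\zeta)=a+x_n^{-2}\log\frac{|Q(x_n(1+\zeta))|}{f(x_n)}.$$
Since $|Q|\ge|V|$ on the real axis, $U_n(0)\ge-\varepsilon$.

Fix $r\in(0,\frac14]$ with $(a+\frac12)r\le\delta/2$. For $|s|\le r$, (2) gives $|\log f(x_n(1+s))-\log f(x_n)|\le Cx_n^2|s|$. Hence (3) implies, for large $n$,
$$U_n(s+it)\le2\varepsilon+K|s|-\delta|t|\qquad(|s+it|\le r),$$
where $K,\delta,r$ do not depend on $\varepsilon$. Lemma 3.1 gives $-\varepsilon\le2\varepsilon-\kappa$, which is false for $\varepsilon<\kappa/3$. ∎

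We now spread the centres over a dense family of lines, using only one line at each distance from the origin. A related assembly of finite sets on growing annuli is used for phase retrieval in [5].

**The set $\Lambda_*$.** Fix positive numbers $\alpha_k$ increasing strictly to $2\sqrt\pi$. Fix a sequence $(q_k,j_k)_{k\geq1}$, with $q_1=0$, in which every element of $\mathbb Q^d\times\{1,\dots,d\}$ occurs infinitely often. Let $R_0=0$. Given $R_{k-1}$, choose
$$R_k\ge\max\big(R_{k-1}+1,\ (k+1)|q_{k+1}|\big)$$
so that the finite set $A_k=\{\alpha_k\sqrt n:n\in\mathbb N\}\cap(R_{k-1},R_k]$ has the following property, where $\|\cdot\|$ is total variation:
$$\mu\ge0,\quad\|\mu\|,\|\nu\|\le1,\quad V_{\mu,\nu}|_{A_k}=0\quad\Longrightarrow\quad\max_{[0,1]}|V_{\mu,\nu}|\le1/k.\tag{4}$$

Such an $R_k$ exists. Otherwise, take counterexamples to (4) along a sequence $R_k\to\infty$, and pass to weak-* limits in $C_0(\mathbb R)^*$. The transforms $f,g$ converge pointwise and are locally bounded on $\mathbb C$, so they converge locally uniformly with their derivatives. The limiting $V$ vanishes at every $\alpha_k\sqrt n>R_{k-1}$ and has $\max_{[0,1]}|V|\ge1/k$. This contradicts Proposition 3.2.

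We put
$$\Lambda_*=\bigcup_{k\ge1}\{q_k+te_{j_k}:t\in A_k\}.$$

**Theorem 3.3.** *The set $\Lambda_*$ satisfies $D(\Lambda_*)\le\frac1{4\pi}$ and certifies independence. Moreover, if $\Sigma=\operatorname{cov}\mathbf Y$ is invertible with unit diagonal and $\operatorname{cov}\mathbf Y^\Sigma_{[m]}$ is diagonal for all $m\in\Lambda_*$, then $\mathbf Y$ has independent components.*

*Proof.* A centre arising from $t\in A_k$ has norm at least $(1-1/k)t$. The intervals $(R_{k-1},R_k]$ are disjoint and have length at least one. So for every fixed $k_0\ge2$, the number of centres of norm at most $R$ is at most
$$\frac{R^2}{(1-1/k_0)^2\alpha_{k_0}^2}+O(R).$$
Letting $k_0\to\infty$ gives the density bound.

Let $\Sigma=I$ or $\Sigma=\operatorname{cov}\mathbf Y$, and suppose that the weighted covariances are diagonal on $\Lambda_*$. Fix $q\in\mathbb Q^d$ and $j\ne l$. Take $\mu,\nu$ from Observation 2.2, divided by a constant so that their norms are at most one. Then $V_{\mu,\nu}$ vanishes on $A_k$ for infinitely many $k$. By (4) it vanishes at $0$, so $(\operatorname{cov}\mathbf Y^\Sigma_{[q]})_{jl}=0$. By continuity this holds for all $q\in\mathbb R^d$, and Observation 2.1 applies. ∎

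Applying the theorem to $\mathbf Y=W^T\mathbf X$ gives a criterion for unmixing matrices.

**Corollary 3.4.** *Let $\mathbf X$ have invertible covariance. Let $W$ be invertible, with columns scaled so that the components of $W^T\mathbf X$ have variance one. If*
$$W^T\big(\operatorname{cov}\mathbf X_{\mathcal N(m,\operatorname{cov}\mathbf X)}\big)W$$
*is diagonal for every $m\in(\operatorname{cov}\mathbf X)W\Lambda_*$, then $W^T\mathbf X$ has independent components.*

Weighted covariances are real analytic in $m$, so diagonality on a ball implies this hypothesis. The corollary thus contains the theorem of [2].

## 4. Theory: optimality of the density

We will perturb a product law so that its Gaussian transform is multiplied by a radial factor $1+g(|m|^2)$. The next proposition supplies $g$. Its proof combines the standard $\bar\partial$-correction of a cutoff [8] with a fixed point argument. The nodes need not be separated or regularly spaced.

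**Proposition 4.1.** *Let $0<w_1<w_2<\cdots$ be a finite or infinite sequence with $\limsup_{t\to\infty}\#\{n:w_n\le t\}/t<\frac1{4\pi}$. There is $a\in(0,\frac14)$ such that for every $\eta>0$ some entire function $g\not\equiv0$ has the following properties:*

1. *$g$ is real on $\mathbb R$, and $g(t)\to0$ as $t\to+\infty$;*
2. *$|g(w)|\le\eta H(w)$ on $\mathbb C$, where $H(w)=e^{a(|w|-\operatorname{Re}w)}$;*
3. *$(1+g)g''=(g')^2$ at every $w_n$.*

*Proof.* **STEP 1.** Choose $0<\tau<a<\frac14$ with $w_n\ge\pi n/\tau$ for all but finitely many $n$. Put
$$F(w)=e^{-aw}\prod_n\Big(1-\frac{w^2}{w_n^2}\Big),\qquad\rho(w)=(1+|w|^2)^{-3}.$$
Comparison with the product formula for $\sinh$, after a slight increase of $\tau$, gives
$$|F(w)|\le Ce^{\tau|w|-a\operatorname{Re}w}\le C\rho(w)H(w).\tag{5}$$
Inspecting each factor shows that $|F(re^{i\theta})|$ is nondecreasing in $|\theta|\in[0,\pi/2]$, and that $|F|\ge1$ on the imaginary axis.

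Take a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Set $\chi=\chi_0(|F|/\rho)$ for $\operatorname{Re}w>0$, and $\chi=0$ elsewhere. Then $\chi$ is smooth on $\mathbb C$, $\chi(\bar w)=\chi(w)$, and $\chi(w_n)=1$.

We check that $\nabla\chi$ is bounded. Where $\nabla\chi\ne0$ we have $\rho/4\le|F|\le\rho/2$, so $|\nabla\chi|\le C(1+|F'/F|)$. At such points with $|w|$ large, (5) forces $\theta_0\le|\arg w|\le\pi/2$ for a fixed $\theta_0>0$. There $|w^2-w_n^2|\ge c(|w|^2+w_n^2)$. Since $w_n\ge cn$,
$$|F'/F|\le a+C\sum_n\frac{|w|}{|w|^2+w_n^2}\le C.$$

**STEP 2.** Let $\mathcal B$ be the real Banach space of entire functions $h$, real on $\mathbb R$, with
$$\|h\|=\sup_{\mathbb C}\frac{|h|}{|F|+\rho}<\infty.$$
By (5), $|h|\le C\|h\|\rho H$. Let $g_h$ be the entire function such that $g_h''=h$ and $g_h,g_h'\to0$ along the positive axis. Let $\Gamma_w$ be a shortest arc of the circle $|\zeta|=|w|$ from $w$ to $|w|$, followed by the ray $[|w|,\infty)$. Then
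$$g_h(w)=\int_{\Gamma_w}(\zeta-w)h(\zeta)\,d\zeta,\qquad g_h'(w)=-\int_{\Gamma_w}h(\zeta)\,d\zeta.$$
On $\Gamma_w$ we have $H\le H(w)$, so
$$|g_h|\le C\|h\|H\quad\text{on }\mathbb C.\tag{6}$$
If $w\in\operatorname{supp}\chi$, then $|F|\le C\rho$ on all of $\Gamma_w$. On the arc this follows from monotonicity, and on the ray from (5). Hence
$$|g_h^{(k)}(w)|\le C\|h\|(1+|w|)^{-4-k}\qquad(w\in\operatorname{supp}\chi,\ k=0,1,2).\tag{7}$$

**STEP 3.** For $h_1,h_2\in\mathcal B$ put $N=g_{h_1}'g_{h_2}'-g_{h_1}h_2$ and
$$T(h_1,h_2)=\chi N-F\cdot\mathcal C\big(N\,\bar\partial\chi/F\big),$$
where the quotient is zero wherever $\bar\partial\chi=0$. By (7) and Step 1,
$$|\chi N|\le C\|h_1\|\|h_2\|(1+|w|)^{-10},\qquad|N\bar\partial\chi/F|\le C\|h_1\|\|h_2\|(1+|w|)^{-4}.$$
By (F3), $T(h_1,h_2)$ is entire and has norm at most $C\|h_1\|\|h_2\|$. It is real on $\mathbb R$ by conjugation symmetry. So $T$ is a bounded bilinear map into $\mathcal B$.

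Since $\|F\|\leq1$, for small $\varepsilon>0$ the map $h\mapsto\varepsilon F+T(h,h)$ is a contraction of the ball $\|h\|\le2\varepsilon$. Its fixed point $h$ is nonzero. Put $g=g_h$, so that property 1 holds. At $w_n$ we have $F=0$ and $\chi=1$, and the fixed point equation reads $g''=(g')^2-gg''$. This is property 3. Property 2 follows from (6) for small $\varepsilon$. ∎

**Theorem 4.2.** *Let $\Lambda\subset\mathbb R^d$ satisfy $D(\Lambda)<\frac1{4\pi}$. Then there is a random vector $\mathbf Y$ with a positive density, mean zero and covariance $I$, whose components are not independent, such that $\operatorname{cov}\mathbf Y_{[m]}$ is diagonal for all $m\in\Lambda$. Consequently,*
$$\min\{D(\Lambda):\Lambda\subset\mathbb R^d\text{ certifies independence}\}=\frac1{4\pi}.$$

*Proof.* Apply Proposition 4.1 to the distinct nonzero numbers $|m|^2$, $m\in\Lambda$. The parameter $\eta<1$ is chosen below.

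**STEP 1.** The function $J(t)=((t-\sin t)/t^3)^2$ is entire and even. On $\mathbb R$ it is positive and comparable to $(1+|t|)^{-4}$, and $|J(t+iv)|\le Ce^{2|v|}J(t)$.

For $s\in[\frac12,2]$ let $p_s$ be the product density on $\mathbb R^d$ whose factors are normalized dilates of $J$ with variance $s$. Put $u_s(z)=\mathbf E\,p_s(z-Z)$. The inequality $(1+|t-v|)^{-1}\le(1+|v|)/(1+|t|)$ gives
$$|u_s(x+iy)|\le Ce^{C|y|}p_s(x)\qquad(x,y\in\mathbb R^d),$$
uniformly in $s$.

For $z=x+iy$, the number $w=\sum_jz_j^2$ satisfies $|w|-\operatorname{Re}w\le2|y|^2$. So the entire function $U_s(z)=u_s(z)g(\sum_jz_j^2)$ obeys
$$|U_s(x+iy)|\le C\eta\,p_s(x)e^{C|y|+2a|y|^2}.$$
Since $2a<\frac12$, the function $r_s(x)=\mathbf E\,U_s(x+iZ)$ is well defined. It is real by symmetry. For small $\eta$ we have $|r_s|\le p_s/4$ for all $s$.

Let $Z'$ be an independent copy of $Z$. The variables $Z_j'+iZ_j$ are independent and rotation invariant in $\mathbb C$. The mean value property therefore gives
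$$(r_s*\gamma)(m)=\mathbf E\,U_s(m+Z'+iZ)=U_s(m).\tag{8}$$

**STEP 2.** Let $\mathbf Y$ have density proportional to $p_s+r_s$. This density lies between $\frac35p_s$ and $\frac53p_s$. It is invariant under permutations and sign changes of the coordinates. Hence the mean is zero and the covariance is $v(s)I$, with $v(\frac12)<1<v(2)$. By dominated convergence $v$ is continuous, and we fix $s$ with $v(s)=1$.

By (8), $M(m)=c\,e^{|m|^2/2}u_s(m)(1+g(|m|^2))$. Since $u_s$ is a product of functions of one variable, (1) yields
$$(\operatorname{cov}\mathbf Y_{[m]})_{jl}=4m_jm_l\,(\log(1+g))''(|m|^2)\qquad(j\ne l).$$
By property 3, this vanishes on $\Lambda$. If the components were independent, it would vanish everywhere. Then $\log(1+g)$ would be affine on $(0,\infty)$ with limit zero, contradicting $g\not\equiv0$.

The last assertion now follows from Theorem 3.3. ∎

## 5. Theory: approximate diagonalization

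We return to centres in a ball and allow an error. Let $P_1,\dots,P_d$ be the marginals of $P$, and let
$$d_W(P,P')=\sup\Big\{\int\phi\,d(P-P'):\phi\text{ is 1-Lipschitz}\Big\}$$
be the Wasserstein distance. Logarithmic rates in this distance are familiar from Gaussian deconvolution, and we borrow from that field the ideas of Fourier smoothing [6] and moment matching [12].

**Theorem 5.1.** *Fix a ball $B\subset\mathbb R^d$. Let $\Omega(\varepsilon)$ be the supremum of $d_W(P,P_1\otimes\dots\otimes P_d)$ over all $\mathbf Y$ with $\mathbf E|\mathbf Y|^2\le d$ and*
$$|(\operatorname{cov}\mathbf Y_{[m]})_{jl}|\le\varepsilon\qquad(m\in B,\ j\ne l).$$
*There are $c,C>0$, depending only on $d$ and $B$, such that for all small $\varepsilon>0$*
$$c\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}\le\Omega(\varepsilon)\le C\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}.$$
*The lower bound holds already for vectors with standard normal marginals and covariance $I$.*

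*Proof.* Steps 1–3 prove the upper bound. There we translate so that $B$ contains a cube $[-r,r]^d$, and use only $\mathbf E|\mathbf Y|^2\le C$. Let $k$ be the largest integer with $k^{-k/2}\ge\varepsilon$. Then $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we must bound the distance by $C/\sqrt k$.

**STEP 1.** On the cube $c\le M\le C$, where the lower bound is Jensen's inequality. By (1), the function
$$\log M(m)-\sum_j\log M(m_je_j)+(d-1)\log M(0)$$
has gradient $O(\varepsilon)$ on the cube. It vanishes at $0$, so it is $O(\varepsilon)$ there.

Let $\nu_j\le P_j$ be the $j$-th marginal of $\exp(-\frac12\sum_{l\ne j}x_l^2)P$. Put
$$\nu=M(0)^{1-d}\,\nu_1\otimes\dots\otimes\nu_d,\qquad\sigma=P-\nu.$$
Then $\int(1+|x|^2)\,d|\sigma|\le C$. The entire function
$$S(z)=\int e^{z\cdot x-|x|^2/2}d\sigma(x)=M(z)-M(0)^{1-d}\prod_jM(z_je_j)$$
satisfies $|S|\le C\varepsilon$ on the cube and $|S(z)|\le Ce^{|z|^2/2}$ on $\mathbb C^d$.

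**STEP 2.** Let $S_k$ be the Taylor polynomial of $S$ at $0$ of total degree less than $k$. Cauchy's estimates at radius $\sqrt k$, on complex lines through $0$, give
$$|S(z)-S_k(z)|\le(C|z|/\sqrt k)^k\qquad(|z|\le\sqrt k/2).$$
In particular $|S_k|\le(C/\sqrt k)^k$ on the cube.

By Bernstein's growth inequality, a polynomial of degree at most $k$ which is bounded by $1$ on $[-r,r]$ is bounded by $C^k$ on the unit disc. We apply this in each variable, and then use the maximum principle at infinity on complex lines through $0$. This gives $|S_k(z)|\le(C|z|/\sqrt k)^k$ for $|z|\ge1$. Thus for $R=c\sqrt k$ with $c$ small, and $k$ large,
$$|S(z)|\le e^{-k}\qquad(|z|\le2R).\tag{9}$$

**STEP 3.** Put $\kappa(x)=\int_{|v|\le R}\gamma(x-v)\,dv$. Markov's inequality gives $0\le1-\kappa(x)\le(|x|+\sqrt d)/R$. For real $|\xi|\le R$, (9) gives
$$\Big|\int e^{i\xi\cdot x}\kappa\,d\sigma\Big|=\Big|\int_{|v|\le R}\gamma(v)S(v+i\xi)\,dv\Big|\le e^{-k}.\tag{10}$$

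Let $\phi$ be 1-Lipschitz with $|\phi(0)|\le1$. The function $\phi_R=\phi\cdot(1-|x|/R)_+$ is 3-Lipschitz and has $L^1$ norm at most $CR^{d+1}$. Fix a Schwartz function $L$ with integral one and Fourier transform supported in the unit ball. Put $\tilde\phi=\phi_R*R^dL(R\,\cdot)$. Then $|\tilde\phi-\phi_R|\le C/R$, and so $|\phi-\kappa\tilde\phi|\le C(1+|x|^2)/R$. Fourier inversion and (10) now give
$$\Big|\int\phi\,d\sigma\Big|\le\frac CR+CR^{2d+1}e^{-k}\le\frac C{\sqrt k}.$$

Taking $\phi=1$ shows that $\nu$ has mass $1+O(k^{-1/2})$. Its normalization $\bar\nu$ is therefore a product probability measure with $d_W(P,\bar\nu)\le C/\sqrt k$. The same bound holds for each pair of marginals. Coupling the coordinates separately gives $d_W(\bar\nu,P_1\otimes\dots\otimes P_d)\le C/\sqrt k$, which proves the upper bound.

**STEP 4.** For the lower bound let $k$ be a large odd integer and $t_0=\sqrt{8k}$. Put
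$$G(\xi)=(\xi/t_0)^ke^{(t_0^2-\xi^2)/16},\qquad\psi(x)=\frac1{2i}\int_{\mathbb R}G(\xi)e^{i\xi x}d\xi.$$
The function $\psi$ is real and odd. On $(0,\infty)$, $\log G$ has its maximum $0$ at $t_0$. Its second derivative is at most $-\frac18$, and at least $-\frac14$ for $\xi\ge t_0$. Hence $G(\xi)\le e^{-(\xi-t_0)^2/16}$ for $\xi>0$, and $G\ge c$ on $[t_0,t_0+1]$. It follows that
$$|\psi'|\le C\sqrt k,\qquad\int\psi^2\ge c.$$
Now move the contour to $\operatorname{Im}\xi=4x$. Since $|G(\xi+4ix)|=e^{2x^2}G(|\xi+4ix|)$, we get, uniformly in $k$,
$$|\psi(x)|\le e^{-2x^2}\int_{\mathbb R}G(|\xi+4ix|)\,d\xi\le C(1+|x|)e^{-2x^2}\le Ce^{-x^2}.$$

Let $\beta(t)=\cos t-e^{-1/2}$, an even function with Gaussian mean zero. For a small fixed $c_0>0$,
$$\gamma(x)\big(1+c_0e^{x_1^2}\psi(x_1)\beta(x_2)\big)$$
is a probability density with standard normal marginals and covariance $I$. Let $\mathbf Y$ have this density. Then
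$$M(m)=c\,e^{|m|^2/4}\big(1+b_1(m_1)b_2(m_2)\big),$$
where $b_2(t)=e^{-1/4}\cos(t/2)-e^{-1/2}$ and
$$b_1(t)=\frac{c_0}{\sqrt\pi}e^{-t^2/4}\int\psi(x)e^{tx}dx=\pm c_0\sqrt\pi\,(t/t_0)^ke^{k/2-3t^2/16}.$$
By (1), the only nonzero off-diagonal entries equal $b_1'b_2'/(1+b_1b_2)^2$. On $B$ their modulus is at most $(C/\sqrt k)^k$.

On the other hand, $\phi(x)=e^{-x_1^2/2}\psi(x_1)\beta(x_2)$ has Lipschitz constant at most $C\sqrt k$, and
$$\int\phi\,dP-\int\phi\gamma\,dx=\frac{c_0}{\sqrt{2\pi}}\,\mathbf E\beta(Z_1)^2\int\psi^2\ge c.$$
So the distance from the product of the marginals is at least $c/\sqrt k$. It remains to choose an odd $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$ with $(C/\sqrt k)^k\le\varepsilon$. ∎

**Remark 5.2.** The algorithm of [2] uses the diagonalization error $\mathcal{DE}(A)=\log(\det\operatorname{diag}A/\det A)$. Fischer's inequality gives $\mathcal{DE}(A)\ge A_{jl}^2/(A_{jj}A_{ll})$ for $j\neq l$. Under our moment bound, the weighted variances are bounded on $B$. Hence the upper bound of Theorem 5.1 also holds under the hypothesis $\mathcal{DE}(\operatorname{cov}\mathbf Y_{[m]})\le\varepsilon$ for $m\in B$.

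## 6. Conclusion

Independence can be certified by weighted covariances at a fixed discrete set of centres. The least density of such a set is $1/(4\pi)$ in every dimension $d\ge2$, so this nonlinear problem has the same threshold as the linear problem on a half-line. Approximate diagonality on a ball gives approximate independence, at exactly the rate in Theorem 5.1.

Both results concern population covariances. The radii $R_k$ in the optimal set come from a compactness argument, and we have not tracked how the stability constants depend on $d$. Explicit bounds for both remain to be found.
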